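# Planar Three-Terminal Cuts in Time Õ(n^{4/3}) When Nonterminals Have Bounded Weighted Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

A three-terminal cut of a graph is a set of edges whose deletion leaves three given vertices in different components. For planar graphs, Dahlhaus, Johnson, Papadimitriou, Seymour and Yannakakis found a minimum one in time $O(n^3\log n)$, and Hartvigsen reduced this to $O(n^2\log n)$. We give a deterministic algorithm for planar graphs with nonnegative integer weights that runs in time $\tilde O(n+\Phi^{4/3})$, where $\Phi$ is the sum of the squared weighted degrees of the nonterminals. This is $\tilde O(n^{4/3})$ when the nonterminals have bounded weighted degree. The degrees and positions of the terminals are unrestricted. The main tool computes all three-point Steiner distances among three facial walks of $g$ light edges in time near-linear in $g^3$ plus the size of the graph.

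## 1. Introduction

An instance of *Multiterminal Cut* consists of an edge-weighted graph $G=(V,E)$ and a set $S=\{s_1,\dots,s_k\}$ of *terminals*. The task is to delete edges of least total weight so that no two terminals remain connected. Dahlhaus, Johnson, Papadimitriou, Seymour and Yannakakis [3] proved that three terminals already make the problem NP-hard. Their first theorem shows that planarity restores polynomial time for every fixed $k$, with the bound $O(n^3\log n)$ for $k=3$.

Hartvigsen [8] improved the planar bound to $O(k4^kn^{2k-4}\log n)$. Klein and Marx [11] reduced the exponent to $O(\sqrt k)$, Marx [14] gave a matching conditional lower bound, and Colin de Verdière [2] extended the approach to multicuts and surfaces. These later results concern the growth of the exponent with $k$. For $k=3$, the best published bound we know is Hartvigsen's $O(n^2\log n)$, even for unit weights. Linear time is possible if the three terminals lie on one face [1].

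Write $w(v)$ for the total weight of the edges at $v$, and put
$$\Phi=\sum_{v\notin S}w(v)^2 .$$
The notation $\tilde O$ hides polylogarithmic factors.

**Theorem 1.** Let $G$ be a simple planar graph with $n$ vertices, nonnegative integer edge weights and three terminals. A minimum three-terminal cut can be found deterministically in time $\tilde O(n+\Phi^{4/3})$. In particular, the time is

(a) $\tilde O(n^{4/3})$ if every nonterminal has weighted degree $O(1)$;

(b) $\tilde O((\Delta n)^{4/3})$ if all weights are 1 and every nonterminal has degree at most $\Delta\ge1$.

Nothing is assumed about the terminals. This matters, because a degree bound on the terminals would bound the size of the cut, as noted in [3]. Case (a) includes every grid with bounded integer weights in which three disjoint connected sets, of any size and shape, have been contracted to terminals.

One component of our algorithm is a dynamic program over separators. Used alone, it takes time $\tilde O(n^{3/2})$ for arbitrary weights, since it tabulates triples of vertices on a separator of size $\sqrt n$. The purpose of this paper is to get below that exponent. Theorem 1 does so when $\Phi=O(n^{9/8-\varepsilon})$. We do not get below it for arbitrary weights or degrees.

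The gain comes from the following result. A *facial walk* is a contiguous part of the boundary walk of a face, going around it at most once.

**Theorem 2.** Let $K$ be a connected plane graph of size $m$ with nonnegative integer weights. Let $I_1,I_2,I_3$ be facial walks, on the same or different faces, each having at most $g$ edges, all of weight at most 4. In time $\tilde O(m+g^3)$ one can compute
$$T_K(t_1,t_2,t_3)=\min_{b\in V(K)}\ \sum_{i=1}^3 d_K(b,t_i),$$
together with a minimizing $b$, for all $(t_1,t_2,t_3)\in I_1\times I_2\times I_3$.

Theorem 2 lets us skip the large separators. We divide the dual graph into $O(n^{1/3})$ regions with boundaries of size $O(n^{1/3})$, and summarize everything outside each region in near-linear time.

Several ingredients are borrowed. The two shapes of an optimal dual solution are from [3]. Searching for a shortest drawing of a given shape is the viewpoint of [2], and we encode the topology by a homology cover in the manner of Erickson and Nayyeri [5]. The cubic bound on distance patterns along a face is due to Li and Parter [13]. Fast identification of equal patterns was studied in [15], and our method uses the contraction idea of [4]. Cutting between two faces and gluing copies is a standard device; compare [16]. We also use the shortest-path and decomposition tools of [6, 10, 12].

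Section 2 turns the cut problem into a distance problem in a planar graph. Section 3 proves Theorem 2, and Section 4 proves Theorem 1. Section 5 lists open problems.

## 2. From Cuts to Distances

### 2.1. Normalizing the Instance

A *labeling* assigns 1, 2 or 3 to every vertex, with $s_i$ labeled $i$. Its cost is the weight of the edges whose ends have different labels. The least cost of a labeling equals the least weight of a three-terminal cut, and either object yields the other in linear time.

**Lemma 2.1.** In time $O(n+\Phi)$ the instance can be reduced to one on a plane graph $G^+$ with nonnegative integer weights whose dual $H$ has the following properties. It is a simple triangulation with $N=O(1+\Phi)$ vertices, and it has three vertices $z_1,z_2,z_3$ such that every edge incident with none of them has weight at most 4.

*Proof.* Remove the edges joining two terminals, which belong to every cut. Remove the edges of weight zero and then the isolated nonterminals. Split each remaining edge $e$ into $w(e)$ parallel unit edges.

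*Step 1.* Replace each nonterminal of degree $d$ by a $d\times d$ grid of unit edges. Attach its $d$ edges, in their cyclic order, to the $d$ vertices of the top row. The graph is now simple and planar, has at most $\Phi+3$ vertices, and its nonterminals have degree at most 4.

To see that the optimum is unchanged, consider a labeling that cuts $c$ edges of one grid. If some row has a single label $\ell$, every top vertex not labeled $\ell$ has a cut edge in its column. If no row has a single label, then $c\ge d$. In both cases there is a label that all but at most $c$ top vertices carry. Giving this label to the whole grid does not increase the cost.

*Step 2.* Add an isolated vertex if there are only three vertices, and add edges of weight zero until the graph is a simple triangulation. Replace every vertex $v$ by a cycle with one vertex for each incident edge. Give each cycle edge the weight $w(v)$, measured after Step 1. If $v$ is a terminal, one vertex of its cycle becomes the terminal. Call the result $G^+$.

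A labeling that is not constant on the cycle of $v$ pays at least $2w(v)$ there. Making it constant, with the terminal's label if there is one, costs at most $w(v)$ on the other edges. So the optimum is again unchanged.

The graph $G^+$ is cubic and 3-connected, so its dual is a simple triangulation. Let $z_i$ be the vertex dual to the face bounded by the cycle of $s_i$. Only the edges of these three cycles can weigh more than 4. □

From now on we identify each edge of $G^+$ with its dual edge in $H$.

### 2.2. A Planar Cover

Let $\Gamma=\mathbb Z_2\times\mathbb Z_2$, with nonzero elements $\gamma_1=(1,0)$, $\gamma_2=(0,1)$ and $\gamma_3=(1,1)$. Fix paths $\pi_1,\pi_2$ in $G^+$ from $s_3$ to $s_1$ and $s_2$. The *signature* of an edge is
$$\sigma(e)=([e\in\pi_1],[e\in\pi_2])\in\Gamma,$$
and the signature of a walk is the sum over its edges.

Let $W$ be a closed walk in $H$. By planar duality, the edges it uses an odd number of times form the cut in $G^+$ of a vertex set $X$ with $s_3\notin X$. Hence $\sigma(W)=([s_1\in X],[s_2\in X])$. In other words, *this cut separates $s_i$ from both other terminals exactly when $\sigma(W)=\gamma_i$.* Such a cut is called an *isolating cut* for $s_i$.

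Define $\hat H$ on the vertex set $V(H)\times\Gamma$. For every edge $e=uv$ of $H$ and every $\alpha\in\Gamma$, join $(u,\alpha)$ to $(v,\alpha+\sigma(e))$ by an edge of weight $w(e)$. Let $d$ denote distance in $\hat H$. For $x=(v,\alpha)$ write $x+\gamma=(v,\alpha+\gamma)$. Each map $x\mapsto x+\gamma$ preserves $d$.

**Lemma 2.2.** With the rotations inherited from $H$, the graph $\hat H$ is a connected plane graph.

*Proof.* The face of $H$ dual to $s_i$ has signature $\gamma_i$, and all other faces have signature zero. The signatures of closed walks therefore generate $\Gamma$, so $\hat H$ is connected. A face of signature zero lifts to four faces, and each of the other three lifts to two. The Euler characteristic of the lifted embedding is thus $4\cdot2-6=2$. □

The projection from $\hat H$ to $H$ extends to a four-sheeted cover of the sphere by the sphere, branched at one point of each terminal face.

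For $a,b\in V(\hat H)$ put
$$\theta(a,b)=\sum_{i=1}^3 d(a,b+\gamma_i).$$
This function is symmetric in $a$ and $b$. Let $c_i$ be the least weight of an isolating cut for $s_i$, and let $c^*$ be the sum of the two smallest $c_i$.

**Lemma 2.3.** The minimum weight of a three-terminal cut of $G^+$ is $\min\{c^*,\ \min_{a,b}\theta(a,b)\}$. Given $a$ and $b$, a cut of weight at most $\theta(a,b)$ can be found in time $\tilde O(N)$.

*Proof.* The union of isolating cuts for two different terminals is a three-terminal cut, so the optimum is at most $c^*$.

Given $a,b$, let $W_i$ be the projection to $H$ of a shortest path from $a$ to $b+\gamma_i$. These three walks have the same ends. The closed walk formed by $W_1$ and $W_2$ has signature $\gamma_3$, and the one formed by $W_1$ and $W_3$ has signature $\gamma_2$. Their union therefore contains isolating cuts for $s_3$ and $s_2$, and it weighs at most $\theta(a,b)$.

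Conversely, since $G^+$ is connected, some optimal cut $C$ consists of the edges between three connected sets $X_1,X_2,X_3$ that partition the vertices, with $s_i\in X_i$. Let $C_{ij}$ be the set of edges between $X_i$ and $X_j$. If some $C_{ij}$ is empty, then $C$ is the disjoint union of isolating cuts for $s_i$ and $s_j$, and it weighs at least $c^*$.

Otherwise the complement of each $X_i$ is connected, so the union of any two of $C_{12},C_{13},C_{23}$ is a simple cycle of $H$ with nonzero signature. Each $C_{ij}$ is then a nonempty union of disjoint paths, and all three have the same set $O$ of odd-degree vertices.

As a subgraph of $H$, the cut $C$ is connected, has three faces, and has minimum degree at least two. Euler's formula gives $\sum_v(\deg_C v-2)=2$. Every vertex of $O$ has degree at least three in $C$, so $O$ consists of two vertices $u,v$. Thus each $C_{ij}$ is a single path from $u$ to $v$.

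The three paths have distinct signatures. Let $\alpha$ be the remaining element of $\Gamma$, and put $a=(u,0)$ and $b=(v,\alpha)$. The lifts of the paths that start at $a$ end at $b+\gamma_1,b+\gamma_2,b+\gamma_3$ in some order. Hence $\theta(a,b)\le w(C)$. □

The two lightest isolating cuts can be found by two planar minimum cut computations, in time $O(N\log N)$ [3, proof of Theorem 1a]. It remains to minimize $\theta$.

## 3. Steiner Distances Among Three Facial Walks

We first prove Theorem 2 when the three walks lie on one face, and then reduce the general case to that one. In this section, a vertex or edge of a walk means a particular occurrence of it.

### 3.1. Distance Patterns

Orient the boundary walk of a face $f$ of $K$. For an edge $e$ of the walk, from $x$ to $y$, the *increment* of a vertex $b$ at $e$ is $d_K(b,y)-d_K(b,x)$. The *pattern* of $b$ on a set of such edges is its vector of increments there. The next lemma is essentially that of Li and Parter [13].

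**Lemma 3.1.** On any $s\ge1$ edges of the boundary walk of $f$, each of weight at most 4, the vertices of $K$ have $O(s^3)$ distinct patterns.

*Proof.* Fix vertices $b,b'$ and put $\delta(v)=d_K(b,v)-d_K(b',v)$. We claim that there are no four edges $e_1,\dots,e_4$, in this order around $f$, along which $\delta$ strictly rises, falls, rises and falls.

Suppose there are. Take a maximum of $\delta$ on the stretch between $e_1$ and $e_2$, a minimum between $e_2$ and $e_3$, a maximum between $e_3$ and $e_4$, and a minimum between $e_4$ and $e_1$. Both maxima exceed both minima, so some threshold $\tau$ separates them.

By the triangle inequality, $\delta$ does not decrease along a shortest path directed toward $b'$, and does not increase along one directed toward $b$. The sets $\{\delta>\tau\}$ and $\{\delta\le\tau\}$ therefore induce connected subgraphs. This gives two vertex-disjoint paths joining alternating corners of $f$, which contradicts planarity and proves the claim.

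The increments are integers in $[-4,4]$. Encode the pattern of $b$ as the set of pairs $(e,c)$, with $-3\le c\le4$, for which its increment at $e$ is at least $c$. The ground set has $8s$ elements.

Two pairs with the same edge cannot be shattered by these sets. Four pairs with different edges cannot be shattered either: a vertex $b$ whose set contains only the first and third, and a vertex $b'$ whose set contains only the second and fourth, would violate the claim. The family has VC-dimension at most three, and Sauer's lemma [17] gives the bound. □

We cannot afford to write down the pattern of every vertex. To compare patterns we use Klein's multiple-source shortest-path algorithm [10]. For a facial walk $t_0,\dots,t_p$, it runs in time $O(m\log m)$ and produces shortest-path trees rooted at $t_0,\dots,t_p$. They are given as the first tree and $O(m)$ changes of parent. It also answers a query for $d_K(t_\tau,v)$ in time $O(\log m)$. Zero weights can be handled by breaking ties by the number of edges.

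Split the walk recursively into halves, which share their middle vertex, until single edges remain. Call the resulting subwalks *intervals*.

**Lemma 3.2.** In time $\tilde O(m)$ we can assign integer names to the patterns that occur on each interval, so that two patterns on an interval have the same name exactly when they are equal. We obtain the name of every vertex's pattern on the whole walk. From a name on an interval we obtain in constant time the names of its restrictions to the two halves.

*Proof.* For an interval $J$, let $m_J$ be the number of parent changes between consecutive trees with roots in $J$. Becoming or ceasing to be the root counts as a change. Call a vertex *$J$-active* if its parent changes within $J$. Every vertex of $J$ is $J$-active.

From any vertex $v$, follow the unchanging parent pointers to the first $J$-active vertex, and call it $\rho_J(v)$. It is $v$ itself if $v$ is active. The difference $d_K(t,v)-d_K(t,\rho_J(v))$ is the same for all $t\in J$. So $v$ and $\rho_J(v)$ have the same pattern on $J$.

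We recurse on the intervals. The call for $J$ receives the $J$-active vertices and their successive parents during $J$, with each parent $u$ replaced by $\rho_J(u)$. This input has size $O(m_J)$. For the whole walk, it is built in time $O(m)$.

If $J'$ is a half of $J$, then $\rho_{J'}=\rho_{J'}\circ\rho_J$. The $J$-active vertices that are not $J'$-active have a fixed parent during $J'$. One traversal of the forest formed by their stored pointers therefore computes $\rho_{J'}$ on all $J$-active vertices. This produces the input for $J'$ in time $O(m_J)$.

If $J$ is a single edge, find the increment of each active vertex by two distance queries and name the distinct values. Otherwise let $J',J''$ be the halves of $J$. The pattern of an active vertex $v$ on $J$ is specified by the name of $\rho_{J'}(v)$ on $J'$ and the name of $\rho_{J''}(v)$ on $J''$. Sort these pairs, give each distinct pair a name, and store the pair with its name.

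The numbers $m_J$ sum to $O(m)$ at each of the $O(\log m)$ levels. Finally, each vertex inherits its name on the whole walk from its image under the corresponding map $\rho$. □

### 3.2. Three Walks on One Face

**Lemma 3.3.** Theorem 2 holds when $I_1,I_2,I_3$ lie on the same face.

*Proof.* Apply Lemma 3.2 to each walk. A *box* is a product $J_1\times J_2\times J_3$ of intervals, one from each walk. Start with $I_1\times I_2\times I_3$, and subdivide a box by halving each factor that has more than one edge. At depth $j$ there are at most $8^j$ boxes, and their factors have at most $\lceil g/2^j\rceil$ edges.

For each box we keep a list of vertices of $K$, with the names of their three patterns. We maintain two properties:

1. For every $t$ in the box, the list contains a minimizer for $T_K(t)$.
2. No two listed vertices have the same three patterns on $J_1,J_2,J_3$.

To build the list, start from the list of the parent box, or from $V(K)$ at the root. Sort by the three names. From each class keep one vertex $b$ minimizing $\sum_i d_K(b,t_i^0)$, where $t_i^0$ is the first vertex of $J_i$.

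For two vertices of the same class, the difference of their sums $\sum_i d_K(\cdot,t_i)$ is constant on the box. So the first property is preserved, and the second holds by construction.

The three patterns are determined by the pattern on $J_1\cup J_2\cup J_3$, which is a set of edges of one face. By Lemma 3.1, a list at depth $j$ has $O(\lceil g/2^j\rceil^3)$ members. Each of the $O(\log g)$ depths therefore holds $O(g^3)$ list entries in total. An entry passes to at most eight children, at a cost of $O(\log m)$ each.

A final box has at most eight points and a list of constant size, so we evaluate $T_K$ on it directly. The total time is $\tilde O(m+g^3)$. □

### 3.3. Walks on Different Faces

*Proof of Theorem 2.* Suppose two of the walks lie on different faces $f$ and $f'$. We reduce the problem to $O(1)$ instances of size $O(m)$, in each of which the three walks occupy fewer faces. After at most two such reductions, Lemma 3.3 applies.

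Let $Q$ be a shortest path from a vertex of $f$ to a vertex of $f'$. It may be a single vertex. Extend it slightly into both faces and cut the plane along it. This gives a connected plane graph $K^\circ$ with a left and a right copy of $Q$. The two copies and the boundaries of $f$ and $f'$ now lie on one face.

Place three *sheets*, each a copy of $K^\circ$, side by side. Identify the right copy of $Q$ in each sheet with the left copy in the next. The result $K'$ is a connected plane graph with a weight-preserving projection onto $K$.

The cut divides each $I_i$ into at most two facial walks of $K^\circ$, and each of these has three copies in $K'$. The copies are facial walks. Those coming from $f$ or $f'$ all lie on the outer face of $K'$. We claim that
$$T_K(t_1,t_2,t_3)=\min T_{K'}(t_1',t_2',t_3'),$$
where each $t_i'$ ranges over the copies of $t_i$ on these walks.

Projection shows that the left side is at most the right side. For the converse, let $b$ be a minimizer in $K$, and fix a copy $b'$ of it in the middle sheet. Since $Q$ is a shortest path, there is a shortest path from $b$ to $t_i$ that meets $Q$ in a single subpath or not at all.

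Lift this path from $b'$. The lift stays in the middle sheet until it reaches one of the two copies of $Q$ bounding that sheet. It follows this copy and may then enter one of the two adjacent sheets, but it never meets a copy of $Q$ again. Thus the lift exists in $K'$.

If $t_i\notin Q$, every copy of this vertex lies on a copy of the walk. If $t_i\in Q$, the lift ends on a copy of $Q$ bounding the middle sheet. That copy is a left copy in one sheet and a right copy in another, so the endpoint again lies on a copy of the walk. This proves the claim.

We solve the problem in $K'$ for each of the at most $6^3$ triples of copied walks and take minima. □

## 4. The Algorithm

### 4.1. Regions

We use the decomposition of Klein, Mozes and Sommer, in the following form.

**Lemma 4.1** ([12], Algorithm 1, Lemmas 4–6 and 9, and inequalities (2)–(4)). In time $\tilde O(N)$ one can compute a binary tree with $O(N)$ nodes and depth $O(\log N)$. Its nodes are connected subgraphs of $H$, called *regions*. Some faces of a region $R$ are *holes*, and its other faces are faces of $H$. Let $\partial R$ be the set of vertices on its holes.

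(a) The root is $H$ and has no holes. Every region has $O(1)$ holes, and every leaf has $O(1)$ vertices.

(b) The children $R_0,R_1$ of $R$ are its parts on the two closed sides of a simple closed curve. The curve consists of edges of $R$ and arcs through holes of $R$. The holes of a child are the holes of $R$ lying wholly on its side, together with the face containing the other side.

(c) For every $r$ between a suitable constant and $N$, one can find a set $\mathcal D_r$ of $O(N/r)$ regions that meets each root-to-leaf path exactly once. Every region in or below $\mathcal D_r$ has at most $r$ vertices, and $O(\sqrt r)$ vertices on its holes. For $r=N$ we may take the root alone.

We need three consequences.

**(R1)** A vertex of $R$ incident with an edge outside $R$ lies in $\partial R$. Moreover,
$$\partial R\cap V(R_j)\subseteq\partial R_j,\qquad V(R_0)\cap V(R_1)\subseteq\partial R_0\cap\partial R_1 .$$
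These statements follow directly from (b).

**(R2)** The boundary walks of the holes of a region visit any given vertex $O(\log N)$ times. Indeed, by (b), passing to a child creates at most one new hole corner at that vertex.

**(R3)** $\sum_R\bigl(|V(R)|+|\partial R|^2\bigr)=O(N\log N)$. For a suitable constant $C$, a region whose term exceeds $Cr$ is a proper ancestor of a member of $\mathcal D_r$. There are $O(N/r)$ such ancestors, and we sum over the powers of two.

Write $\hat R$ and $\partial\hat R$ for the preimages of $R$ and $\partial R$ in $\hat H$. Both are invariant under $\Gamma$, and (R1) holds for them as well. The graph $\hat R$ has at most four components, and each hole lifts to at most four faces. So, in each component, the vertices of $\partial\hat R$ lie on $O(1)$ faces. We call these vertices its *ports*.

Fix $r$ and a region $P\in\mathcal D_r$. Cut the covering sphere along $\hat P$ and keep the parts lying over the holes of $P$, including their boundaries. Different occurrences of a vertex or edge on these boundaries become different copies. We obtain $O(1)$ connected plane graphs of total size $O(N)$, which we call the *exterior graphs* of $P$.

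Each exterior graph has at most four boundary cycles. These are faces, and their vertices are its ports. The hole edges of $P$ form a simple planar graph on $\partial P$, so the boundary cycles have $O(\sqrt r)$ edges in total.

There is a weight-preserving map $\phi$ from the exterior graphs to $\hat H$, which takes ports into $\partial\hat P$. A vertex outside $\hat P$ has exactly one preimage. A path starting at such a vertex, followed until it first meets $\hat P$, is the image of a path in an exterior graph that ends at a port.

We also use the fast version of Dijkstra's algorithm due to Fakcharoenphol and Rao.

**Lemma 4.2** ([6, 7]; see [9, Sections 3 and 4.1] for unions). A connected plane graph of size $m$, with nonnegative weights and $p$ ports on $O(1)$ faces, can be preprocessed in time $\tilde O(m+p^2)$ so that the following holds. Take any collection of preprocessed graphs, with $q$ ports in total, and glue them by identifying ports. Given values $\psi(x)\in[0,\infty]$ at the ports, one can compute
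$$\min_x\bigl(\psi(x)+\operatorname{dist}(x,y)\bigr)$$
and a minimizer, for all ports $y$, in time $\tilde O(q)$.

By (R3), preprocessing the components of all graphs $\hat R$ takes time $\tilde O(N)$. The exterior graphs take time $\tilde O(N)$ for each $P\in\mathcal D_r$.

### 4.2. Both Centers in One Region

For a region $R$ and a triple $x\in(\partial\hat R)^3$, define
$$A_R(x)=\min_{a\in V(\hat R)}\ \sum_{i=1}^3 d(a,x_i).$$
The distances here are those of the whole graph $\hat H$. Every table below also stores its minimizers.

**Lemma 4.3.** After the preprocessing, we can compute, for all $P\in\mathcal D_r$, the table $A_P$ and the minimum of $\theta(a,b)$ over $a,b\in V(\hat P)$. The total time is $\tilde O(N\sqrt r)$.

*Proof.* We process the regions $R$ in the subtree of $P$ from the leaves upward.

Suppose $R$ has children $R_0,R_1$, and put $X=\partial\hat R_0\cup\partial\hat R_1$. Consider the following graphs:

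- $\hat R_0$ and $\hat R_1$;
- the preimages of the siblings of the regions on the tree path from $R$ up to, but excluding, $P$;
- the exterior graphs of $P$.

Together they contain every edge of $\hat H$, and they have $O(\sqrt r\log N)$ ports. By (R1), a vertex of $\hat H$ that is represented more than once among them is a port wherever it is represented. Gluing the ports that represent the same vertex therefore reproduces the distances of $\hat H$. One application of Lemma 4.2 to this collection takes time $\tilde O(\sqrt r)$.

For $j=0,1$ and $y\in X^3$, compute
$$B_j(y)=\min_{x\in(\partial\hat R_j)^3}\Bigl(A_{R_j}(x)+\sum_i d(x_i,y_i)\Bigr).$$
We minimize over one coordinate at a time, with the other two fixed. This takes $O(|X|^2)$ applications of Lemma 4.2.

By (R1), every path from $V(\hat R_j)$ to $X$ meets $\partial\hat R_j$. Together with the triangle inequality, this gives
$$B_j(y)=\min_{a\in V(\hat R_j)}\sum_i d(a,y_i).$$
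Since $\partial\hat R\subseteq X$, the table $A_R$ is the restriction of $\min\{B_0,B_1\}$.

Every path from $V(\hat R_0)$ to $V(\hat R_1)$ also meets $X$. Using $d(b+\gamma_i,y_i)=d(b,y_i+\gamma_i)$, we obtain
$$\min_{\substack{a\in V(\hat R_0)\\ b\in V(\hat R_1)}}\theta(a,b)
=\min_{y\in X^3}\Bigl(B_0(y)+B_1(y_1+\gamma_1,\,y_2+\gamma_2,\,y_3+\gamma_3)\Bigr).$$
We evaluate the right side directly. The pairs that lie in a common child have already been considered.

If $R$ is a leaf, use $\hat R$ in place of the two children and make all its $O(1)$ vertices ports. Then $O(1)$ applications of Lemma 4.2 give all distances between them, and we compute $A_R$ and the best pair by enumeration.

Since $|X|=O(\sqrt r)$, the work at an internal region is $\tilde O(|X|^2\sqrt r)$, and at a leaf it is $\tilde O(\sqrt r)$. Summing with (R3) proves the lemma. □

This lemma uses no bound on the weights. Omitting the edge splitting and Step 1 in Lemma 2.1, and taking $r=N$, gives the $\tilde O(n^{3/2})$ bound mentioned in the Introduction.

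### 4.3. One Center Outside the Region

**Lemma 4.4.** Given $P\in\mathcal D_r$ and $A_P$, we can find in time $\tilde O(N+r^{3/2})$ a pair whose $\theta$-value is at most $\theta(a,b)$ for all $a\in V(\hat P)$ and $b\notin V(\hat P)$.

*Proof.* Delete from the boundary cycles of the exterior graphs all edges of weight more than 4. Such edges lie over edges incident with $z_1$, $z_2$ or $z_3$, so by (R2) there are $O(\log N)$ of them. If a cycle loses no edge, open it at any vertex. The ports are now covered by $O(\log N)$ facial walks, which we call *segments*. Each has $O(\sqrt r)$ edges, all of weight at most 4.

For each exterior graph $K$ and each ordered triple of its segments, with repetitions allowed, apply Theorem 2. The graph $K$ itself keeps all its edges. This gives $T_K(t)$ for every triple $t$ of ports of $K$, in total time $\tilde O(N+r^{3/2})$. Now minimize
$$T_K(t)+A_P\bigl(\phi(t_1)+\gamma_1,\ \phi(t_2)+\gamma_2,\ \phi(t_3)+\gamma_3\bigr)\tag{1}$$
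over $K$ and $t$.

Let $b'$ and $a'$ be the minimizers stored with the two terms. Since $\phi$ does not increase distances, the value of (1) is at least
$$\sum_i\Bigl(d(\phi(b'),\phi(t_i))+d(\phi(t_i),a'+\gamma_i)\Bigr)\ \ge\ \theta(a',\phi(b')).$$

Conversely, let $a\in V(\hat P)$ and $b\notin V(\hat P)$, and let $K$ be the exterior graph containing the preimage of $b$. A shortest path from $b$ to $a+\gamma_i$ ends in $\hat P$. Its part up to the first vertex of $\hat P$ is the image of a path in $K$ ending at a port $t_i$. The rest has length $d(a,\phi(t_i)+\gamma_i)$. For this triple $t$, the value of (1) is at most $\theta(a,b)$.

We may therefore return the pair $(a',\phi(b'))$ belonging to the minimum of (1). □

The complete algorithm is as follows.

**Procedure Three-Terminal Cut**

1. Construct $G^+$, $H$ and $\hat H$ as in Section 2.
2. Find the two lightest isolating cuts of $G^+$.
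3. Decompose $H$, set $r=\lceil N^{2/3}\rceil$, and preprocess the lifted regions and the exterior graphs of the members of $\mathcal D_r$.
4. For each $P\in\mathcal D_r$:
   - 4.1. Compute $A_P$ and the best pair inside $\hat P$ by Lemma 4.3.
   - 4.2. Compute the pair given by Lemma 4.4.
5. Convert the best pair found into a cut by Lemma 2.3. Compare it with the union of the cuts of Step 2, and translate the lighter one back to $G$.

*Proof of Theorem 1.* If $N$ is bounded by a constant, we solve the normalized instance by enumeration. Otherwise, let $(a,b)$ minimize $\theta$, and choose $P\in\mathcal D_r$ with $a\in V(\hat P)$. If $b\in V(\hat P)$, Step 4.1 finds a minimizing pair. If not, Step 4.2 does. By Lemmas 2.3 and 2.1, the output is a minimum three-terminal cut.

Steps 1, 2 and 5 take time $\tilde O(n+N)$, and Step 3 takes time $\tilde O(N^2/r)$. Step 4.1 takes time $\tilde O(N\sqrt r)$ in total. Step 4.2 takes time
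$$O(N/r)\cdot\tilde O(N+r^{3/2})=\tilde O(N^2/r+N\sqrt r).$$
With $r=\lceil N^{2/3}\rceil$ and $N=O(1+\Phi)$, the sum is $\tilde O(n+\Phi^{4/3})$.

In case (a) we have $\Phi=O(n)$. In case (b) we have $\Phi\le\Delta\sum_v\deg v\le6\Delta n$. □

## 5. Related Results and Open Problems

Apart from normalizing the instance, the restriction on weights is used only to bound the number of patterns in Lemma 3.1. Large weights or high degrees allow large increments along the boundary of a region, and the lists of Lemma 3.3 need no longer be short. Can the exponent $3/2$ be beaten for arbitrary weights, or at least for all unweighted planar graphs?

Under the hypothesis of Theorem 1(a), near-linear time remains a possibility. Our algorithm keeps up to $O(g^3)$ outside candidates for a region with only $O(g^2)$ vertices, although each vertex of the region needs just one best partner. A fast way to discard the others would be a natural next step.

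We have not improved the known bounds for $k\ge4$. With four terminals the corresponding homology cover is a torus, and an optimal dual solution may have four branch vertices. It would be interesting to know whether distance patterns lower the exponent there as well.
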